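# Distributed System Identification with Correlated Agents: The Optimal Speedup Is the Inertia Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ identical linear time-invariant (LTI) systems can estimate its transition matrix with a mean squared error $m$ times smaller than that of one system, provided the systems are driven by independent noise. We determine how far this speedup extends when the noise has an unknown correlation across agents. For separable Gaussian noise and horizon $T$, the best speedup that can be guaranteed with any budget between $C\log^3T$ and $o(T)$ bits converges to an integer. This integer is the inertia (Cvetković) bound of the graph that joins two systems when no agent observes both. The lower bound holds for all interactive protocols, and an online estimator attains it with the exact constant. In particular, agents that observe only their own state gain nothing in the worst case. Agents that also observe their neighbors gain a factor between $\Delta+1$ and $\Delta^2+1$, where $\Delta$ is the maximum degree, whatever the size and spectral gap of the network.

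## I. Introduction

Learning the transition matrix of an LTI system is a basic task in control and time-series analysis. When several copies of a system run side by side, they can learn it together. Chang and Shahrampour [1] proposed DSGD-RER for this purpose. Each agent runs stochastic gradient descent with reverse experience replay [2] on its own trajectory and gossips its estimate. The variance term in their error bound decreases as $1/\sqrt m$, and the topology enters through the spectral gap of the gossip matrix.

Under the assumptions of [1], the factor $1/\sqrt m$ cannot be improved even by pooling all data (see [3]). It rests, however, on the independence of the agents' disturbances, which fails for vehicles in the same wind or machines on the same power supply. Correlation does not remove the information. Because the systems are *identical* and *linear*, linear combinations of their trajectories are again trajectories, and a central processor can recombine $m$ correlated trajectories into $m$ independent ones.

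In this paper, we ask how far the guarantee of [1] can be extended to correlated agents by a network that exchanges summaries rather than entire data streams. We find the optimal speedup for every correlation matrix and every pattern of local observations. We then show that its worst-case value equals a classical parameter of spectral graph theory.

**Related Work:** Bounds for identification from many trajectories [3], [4] and for federated identification [5] assume independent trajectories. Centralized generalized least squares for correlated units is classical [6]. Sharing measurements with neighbors, in addition to estimates, is standard in diffusion adaptation [7].

The closest results come from multiterminal estimation. Amari [8] (see also [9]) described zero-rate estimation by projecting the score onto locally observable directions, for non-interactive encoders of i.i.d. data. Our formula for a fixed correlation matrix follows that principle. We prove it for dynamical data, overlapping observations and unrestricted interaction, with an explicit finite-sample remainder. Hadar, Liu, Polyanskiy and Shayevitz [10] determined the two-party interactive cost of estimating a correlation. Our Lemma 7 is an infinitesimal form of their inequality, with a short direct proof, and our reduction to it resembles their use of common randomness. Nearly optimal rates for covariance estimation from disjoint sets of coordinates appear in [11]. These works do not determine a worst-case speedup in terms of the network.

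The inertia bound was introduced to bound independence numbers [12], and its limits are studied in [13], [14]. To our knowledge, it has not previously been identified as the value of a distributed estimation problem.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Spectral and Frobenius norms |
| $\Vert N\Vert_1$ | Sum of the absolute values of all entries of $N$ |
| $n_{\le0}(N)$ | Number of nonpositive eigenvalues of $N$, with multiplicity |
| $\omega(H)$, $\chi(H)$ | Clique number and chromatic number of a graph $H$ |
| $\otimes$ | Kronecker product |

### B. Distributed Identification with Correlated Agents

The systems evolve as
$$x^k_{t+1}=Ax^k_t+w^k_t,\qquad x_0^k=0,\qquad k\in[m],\quad 0\le t<T.$$
Let $X_t,W_t\in\mathbb R^{d\times m}$ have columns $x_t^k$ and $w_t^k$.

**Assumption 1.** The matrix $A$ belongs to a fixed nonempty open set $\mathcal A\subseteq\{A:\|A\|\le\rho\}$, where $\rho<1$.

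The set $\mathcal A$ may be arbitrarily small, so our lower bounds hold locally.

**Assumption 2.** The matrices $W_t$ are i.i.d. centered Gaussian with $\mathrm E[w_t^iw_t^{j\top}]=\Omega_{ij}\Sigma$. Here $\Sigma\succ0$, and $\Omega\succ0$ is an unknown matrix with unit diagonal.

Each agent by itself follows the model of [1], and $\Omega=I$ is the independent case. The stationary covariance of each state is $G=\sum_{t\ge0}A^t\Sigma(A^\top)^t$.

**Network Structure:** An *observer* is a nonempty set $S\subseteq[m]$ and sees the trajectories of the systems in $S$. We fix a family of observers covering $[m]$, and let $r$ be the largest size of an observer. Write $i\sim j$ if some observer contains both $i$ and $j$, so that $i\sim i$. Let $H$ be the graph of such pairs with $i\ne j$. Two cases are of main interest:

- *Private sensing*, as in [1]: the observers are the singletons, and $H$ has no edges.
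- *Neighbor sensing*: the observers are the closed neighborhoods of a connected network, and $H$ joins agents at distance at most two.

A *$b$-bit protocol* writes $b$ bits on a public board. The previous bits and a public random seed determine which observer writes next. Its bit is any measurable function of the previous bits, the seed and its entire data. The estimate $\hat A$ is a function of the transcript $\Pi$ and the seed.

This model includes every network algorithm that sends $b$ bits in total. An agent that uses its own data to form the final estimate can write that estimate to precision $1/T$ with $O(\log T)$ further bits. Conversely, a connected network can simulate the board at a cost of a factor $m$.

**Problem Statement:** Put $v(A)=\operatorname{tr}(\Sigma)\operatorname{tr}(G^{-1})$, so that $v(A)/T$ is the optimal asymptotic mean squared error of one agent. Define the normalized risk and the best guaranteed speedup by
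$$\mathcal R_T(\hat A,\Omega)=\sup_{A\in\mathcal A}\frac{T\,\mathrm E\|\hat A-A\|_F^2}{v(A)},\qquad 
\mathrm{Sp}_T(b,\epsilon)=\sup_{b\text{-bit protocols}}\ \inf_{\Omega\succeq\epsilon I}\ \frac1{\mathcal R_T(\hat A,\Omega)}.$$
The infimum ranges over matrices allowed by Assumption 2. We seek the limit as $T\to\infty$, with $m,d,\Sigma,\mathcal A$ and the observers fixed.

## III. Algorithm and Theoretical Results

### A. Centralized and Distributed Settings

The columns of $X_t\Omega^{-1/2}$ are $m$ independent trajectories of the system. Applying least squares to them amounts to solving
$$\sum_{t<T}(X_{t+1}-\hat AX_t)\,Q\,X_t^\top=0\tag{1}$$
with $Q=\Omega^{-1}$. This requires products of the states of every pair of systems. The observers can form such products only for pairs $i\sim j$.

Let $\mathcal Q$ be the space of symmetric matrices supported on $\{(i,j):i\sim j\}$, and let $\mathcal Z$ be the space of symmetric matrices that vanish there. For any $\Omega\succ0$, the spaces $\Omega^{1/2}\mathcal Q\,\Omega^{1/2}$ and $\Omega^{-1/2}\mathcal Z\,\Omega^{-1/2}$ are orthogonal complements among symmetric matrices. Hence there are unique $Q=Q(\Omega)\in\mathcal Q$ and $N=N(\Omega)\in\mathcal Z$ with
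$$I=\Omega^{1/2}Q\,\Omega^{1/2}+\Omega^{-1/2}N\Omega^{-1/2}.\tag{2}$$
Equivalently, $Q\in\mathcal Q$ solves the linear system
$$[\Omega Q\Omega]_{ij}=\Omega_{ij}\qquad\text{for all }i\sim j.\tag{3}$$
Define $s(\Omega)=\operatorname{tr}(Q\Omega)=\operatorname{tr}(Q\Omega Q\Omega)$. This is the squared length of an orthogonal projection of $I$, so
$$s(\Omega)=\max_{0\ne Q'\in\mathcal Q}\frac{(\operatorname{tr}Q'\Omega)^2}{\operatorname{tr}(Q'\Omega Q'\Omega)}=\min_{N'\in\mathcal Z}\big\|I-\Omega^{-1/2}N'\Omega^{-1/2}\big\|_F^2.\tag{4}$$

### B. Locally Weighted Least Squares

The following algorithm learns the weights from a short initial segment and then solves (1). It needs neither $\Omega$ nor $\Sigma$. After the initial segment, the observers keep only running sums.

> **Algorithm 1.** Input: $T\ge2$ and $\epsilon\in(0,1]$. Set $T_0=\lceil\ln^2T\rceil$ and $h=\epsilon/T^3$. Every number written is clipped to $[-T^2,T^2]$ and rounded to a multiple of $h$. Bars denote written values.
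>
> 1. For each $k$, an observer of $k$ writes $x_t^k$ for $t<T_0$. Set $\hat\Omega=T_0^{-1}\sum_{t<T_0}\bar X_t^\top\bar X_t$.
> 2. For each ordered pair $i\sim j$, an observer of both writes $\Gamma_a^{ij}=T^{-1}\sum_{t<T}x^i_{t+a}x_t^{j\top}$ for $a=0,1$.
> 3. Compute $\hat Q=Q(\hat\Omega)$ from (3), and set $\hat\Gamma_a=\sum_{i\sim j}\hat Q_{ij}\bar\Gamma_a^{ij}$.
> 4. Output the Frobenius projection of $\hat\Gamma_1\hat\Gamma_0^{-1}$ onto $\{A:\|A\|\le1\}$. If $\hat\Omega$ or $\hat\Gamma_0$ is singular, output $0$.

### C. Theoretical Guarantee

Define
$$\iota=\min_{N\in\mathcal Z}n_{\le0}(N).$$
The space $\mathcal Z=-\mathcal Z$ consists of the real weighted adjacency matrices of the complement of $H$. Thus $\iota$ is the optimal inertia bound on the independence number of that complement.

**Theorem 1.** *Let Assumptions 1–2 hold. There is a constant $C=C(m,d)$ for which the following statements hold.*

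1. *If $C\log^3T\le b_T=o(T)$, then*
$$\lim_{T\to\infty}\mathrm{Sp}_T(b_T,1/T)=\iota .$$
2. *If $b_T\ge CT\log T$, then $\mathrm{Sp}_T(b_T,1/T)\to m$.*
3. *If $C\log T\le b_T<\infty$, then $\mathrm{Sp}_T(b_T,0)\to r$.*

Part 1 is the main result. Part 2 is essentially generalized least squares, and shows that the restriction $o(T)$ is tight up to a logarithm. Part 3 shows that some lower bound on the eigenvalues of $\Omega$ is needed. Without one, no finite budget improves on the best single observer.

Part 1 follows from two bounds that match for each individual $\Omega$.

**Theorem 2.** *Let $\kappa$ be the condition number of $\Sigma$, and set*
$$K=\frac{\sqrt{2\kappa}\,\|N(\Omega)\|_1}{(1-\rho)\lambda_{\min}(\Omega)}.$$
*For every $T$, every $b$-bit protocol and every value of its seed, the Fisher information of $\Pi$ about $\operatorname{vec}A$ satisfies*
$$J(A)\preceq\Big(\sqrt{s(\Omega)\,T}+K\sqrt b\Big)^2\;G\otimes\Sigma^{-1}.\tag{5}$$
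*Consequently, if $b_T/T\to\alpha<\infty$, then $\liminf\mathcal R_T\ge(\sqrt{s(\Omega)}+K\sqrt\alpha)^{-2}$, even when $\Omega$ and $\Sigma$ are known. Estimators with access to all the data satisfy $\liminf\mathcal R_T\ge1/m$.*

**Theorem 3.** *Algorithm 1 uses at most $C(m,d)\log^2T\,\log(T/\epsilon)$ bits and satisfies*
$$\mathcal R_T(\hat A,\Omega)\le\frac1{s(\Omega)}+o(1),$$
*uniformly over $\epsilon\in(0,1]$ and $\Omega\succeq\epsilon I$.*

**Corollary 4.** *We have $\omega(H)\le\iota\le\chi(H)$. Under private sensing, $\iota=1$. Under neighbor sensing with maximum degree $\Delta$,*
$$\Delta+1\le\iota\le\Delta^2+1,$$
*and $\iota=m$ if and only if the network has diameter at most two.*

**Remark 1.** DSGD-RER gossips after every sample, so it lies outside the budget of part 1. In any finite precision it is covered by part 3 with $r=1$. Hence no tuning and no topology gives it a speedup valid for all $\Omega\succ0$. Theorem 2 covers every variant that sends $o(T)$ bits, such as one that gossips $O(\log T)$-bit estimates only at the ends of the roughly $\sqrt{T\log T}$ buffers of [1].

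**Remark 2.** Some structure like the separability in Assumption 2 is needed for a guaranteed speedup on every entry of $A$. Let $d=2$ and $A=\theta e_1e_2^\top$. Let the two noise coordinates be independent, with cross-agent covariances $\Omega_a=(1-\delta^a)\mathbf 1\mathbf 1^\top+\delta^aI$ for $a=1,2$. The pooled Fisher information about $\theta$ is $(T-1)\operatorname{tr}(\Omega_1^{-1}\Omega_2)$. As $\delta\to0$ it tends to $T-1$, the information of one agent.

## IV. Examples

The values below follow from the formulas above and involve no simulation.

**Networks:** Consider neighbor sensing. The experiments in [1] include rings with $5$ and $30$ agents. The first has diameter two, so $\iota=5$. For the second, coloring agent $k$ by $k\bmod3$ gives $\iota=3$. The larger ring therefore has the smaller guaranteed speedup.

Every $3$-regular network has $\iota\le10$, including arbitrarily large expanders. In contrast, place $m=q^2$ agents on a square array and link those that share a row or column. Then $\iota=m$, although each agent sees only $2q-1$ systems. With Corollary 4, this shows that the smallest maximum degree allowing a guaranteed linear speedup has order $\sqrt m$.

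The parameter $\iota$ cannot be replaced by the clique number. Any graph $H$ arises by taking its vertices and edges as observers. For infinitely many $m$ there is an $H$ with $\omega(H)\le4m^{3/4}$ and $\iota\ge m/4$ [13, Theorem 1.6]. Moreover, $\iota$ is unbounded over triangle-free $H$ [14].

**A Common Disturbance:** Let $\Omega=(1-c)I+c\mathbf 1\mathbf 1^\top$ with $0<c<1$. Under private sensing, $Q=I/(1+(m-1)c^2)$ solves (3), so
$$s(\Omega)=\frac m{1+(m-1)c^2}\le\frac1{c^2}.$$
Under neighbor sensing on a $\Delta$-regular network, taking the graph Laplacian as $Q'$ in (4) gives $s(\Omega)\ge m\Delta/(\Delta+1)$. For this disturbance, observing the neighbors restores a linear speedup.

**Moderate Correlations:** The loss of speedup does not require a nearly singular $\Omega$. Color $H$ properly with $\chi(H)$ colors. Give correlation $c$ to distinct agents of the same color, and $0$ to agents of different colors. Then (3) is solved by the diagonal matrix with $Q_{kk}=1/(1+(m_k-1)c^2)$, where $m_k$ is the size of the color class of $k$. Hence $s(\Omega)\le\chi(H)/c^2$. On a ring whose size is a multiple of three, $c=1/2$ caps the speedup at $12$, while $\Omega\succeq I/2$.

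## V. Conclusion

We determined how much of the network gain in distributed LTI identification survives unknown correlation between agents. With sublinear communication, it is the inertia bound of the graph of pairs that nobody observes jointly. The matching limits are for fixed $m$ and $d$ and separable Gaussian noise, and the lower bounds carry over to any larger noise class. The exact tradeoff at a positive number of bits per sample remains open, as does the regime in which $m$ grows with $T$.

## VI. Appendix

### A. Proof Sketch

Equation (2) splits the score for $A$ into two parts. The first is a sum of statistics that single observers can compute, and it carries the information of $s(\Omega)$ agents. The second is a sum of bilinear forms across pairs that nobody observes jointly, and $b$ bits reveal only $O(b)$ of its variance. Sylvester's law of inertia then identifies the worst $\Omega$. The Supplementary Material proves Theorems 2 and 3, Corollary 4, and the identity $\inf_\Omega s(\Omega)=\iota$ (Lemma 5).

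### B. Proof of the Main Theorem

**(I) Sublinear budgets.** Any fixed $\Omega\succ0$ satisfies $\Omega\succeq I/T$ for large $T$. Theorem 2 with $\alpha=0$ gives $\limsup\mathrm{Sp}_T\le s(\Omega)$, and Lemma 5 then gives $\limsup\mathrm{Sp}_T\le\iota$. Theorem 3 with $\epsilon=1/T$, together with $s(\Omega)\ge\iota$, gives $\liminf\mathrm{Sp}_T\ge\iota$.

**(II) Large budgets.** The last statement of Theorem 2 gives $\limsup\mathrm{Sp}_T\le m$. For the reverse inequality, write all states to precision $h=T^{-4}$, which takes $O(T\log T)$ bits. Compute the statistics of Algorithm 1 from the written states, taking $H$ to be complete, so that $s(\Omega)=m$. The proof of Theorem 3 allows errors of size $O(Th)$ in these statistics, and so applies unchanged.

**(III) No eigenvalue bound.** An observer of size $r$ can run Algorithm 1 privately on its own systems, without rounding, and write the result to precision $1/T$. The proof of Theorem 3 uses $\epsilon$ only to control rounding. Hence $\liminf\mathrm{Sp}_T\ge r$.

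For the converse, fix $T$ and a protocol. Choose $\Phi\in\mathbb R^{r\times m}$ with unit columns, any $r$ of which are linearly independent. Let the columns of $Z\in\mathbb R^{dT\times r}$ and $Z'\in\mathbb R^{dT\times m}$ be independent trajectories $(x_1,\dots,x_T)$ of the system. For $0<\theta\le1$, the data
$$X^\theta=\sqrt{1-\theta}\,Z\Phi+\sqrt\theta\,Z'$$
satisfy Assumption 2 with $\Omega=(1-\theta)\Phi^\top\Phi+\theta I$. Put $X^0=Z\Phi$.

Fix $A$ and an observer $S$. As $\theta\to0$, its data $X_S^\theta$ converge almost surely to $X^0_S$. Their laws also converge in total variation, since $X^0_S$ is a nondegenerate Gaussian. Given a Borel function $f$ with values in $\{0,1\}$ and $\delta>0$, choose a continuous $[0,1]$-valued $f'$ with $\mathrm E|f-f'|(X_S^0)\le\delta$. The two modes of convergence give
$$\limsup_{\theta\to0}\mathrm E|f(X^\theta_S)-f(X^0_S)|\le2\delta .$$
Since $\delta$ is arbitrary, this limit is zero.

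For a fixed seed, the protocol is specified by finitely many such functions. Averaging over the seed, we obtain $\Pr(\hat A(X^\theta)\ne\hat A(X^0))\to0$. By Fatou's lemma, applied for each $A$, the quantity $\sup_\Omega\mathcal R_T(\hat A,\Omega)$ is at least the normalized risk of $\hat A(Z\Phi)$. The latter is an estimator based on $r$ independent trajectories. The last statement of Theorem 2, with $r$ in place of $m$, gives $\limsup\mathrm{Sp}_T\le r$. ∎

## VII. Supplementary Material

### A. The Worst-Case Correlation

**Lemma 5.** *The infimum of $s(\Omega)$ over positive definite matrices with unit diagonal equals $\iota$.*

*Proof.* Let $N\in\mathcal Z$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\Omega^{-1/2}N\Omega^{-1/2}$. By Sylvester's law of inertia, exactly $n_{\le0}(N)$ of them are nonpositive. Thus $\sum_i(1-\mu_i)^2\ge n_{\le0}(N)\ge\iota$, and (4) gives $s(\Omega)\ge\iota$.

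Conversely, choose $N\in\mathcal Z$ with $n_{\le0}(N)=\iota$ and spectral decomposition $N=\sum_i\nu_iu_iu_i^\top$. For $L>0$, put
$$\Omega_L=\sum_{\nu_i>0}\nu_iu_iu_i^\top+L\sum_{\nu_i\le0}u_iu_i^\top\succ0.$$
By (4), $s(\Omega_L)\le\sum_{\nu_i\le0}(1-\nu_i/L)^2$, which tends to $\iota$ as $L\to\infty$.

For a positive diagonal matrix $\Psi$, we have $\Psi\mathcal Q\Psi=\mathcal Q$. The first formula in (4) then gives $s(\Psi\Omega_L\Psi)=s(\Omega_L)$. Choose $\Psi$ so that $\Psi\Omega_L\Psi$ has unit diagonal. ∎

*Proof of Corollary 4.* The bounds by $\omega$ and $\chi$ are known (see [13]), and we recall the argument. Every $N\in\mathcal Z$ vanishes on the principal submatrix indexed by a clique of $H$. Interlacing gives $\iota\ge\omega(H)$. Given an optimal proper coloring, set $N_{ij}=-1$ for distinct $i,j$ of the same color, and $N_{ij}=0$ otherwise. Each color class contributes exactly one nonpositive eigenvalue, so $\iota\le\chi(H)$.

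Under private sensing, $\omega(H)=\chi(H)=1$. Under neighbor sensing, closed neighborhoods are cliques of $H$, and $H$ has maximum degree at most $\Delta^2$. This gives the two bounds. If the diameter is at most two, then $H$ is complete and $\omega(H)=m$. Otherwise $\chi(H)\le m-1$. ∎

### B. The Lower Bound

**Lemma 6.** *Suppose that an estimator is computed from a transcript, or from complete trajectories, whose Fisher information satisfies $J(A)\preceq c_TT\,G\otimes\Sigma^{-1}$ on $\mathcal A$ for every seed. If $c_T\to c>0$, then $\liminf\mathcal R_T\ge1/c$.*

*Proof.* Fix $A_*\in\mathcal A$, with stationary covariance $G_*$, and fix $\delta\in(0,1)$. Choose a ball in $\mathcal A$ around $A_*$ on which $(1-\delta)G_*\preceq G\preceq(1+\delta)G_*$. Choose a smooth prior supported in this ball, with finite Fisher information matrix $J_*$.

The van Trees inequality [15] states that the prior average of the mean squared error is at least $\operatorname{tr}[(\bar J+J_*)^{-1}]$, where $\bar J$ is the prior average of $J(A)$. Its regularity conditions hold here. The trajectories have a nondegenerate Gaussian density that is smooth in $A$, and each transcript probability is either identically zero or smooth and positive.

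For each seed, and hence on average, the Bayes risk is therefore at least
$$\operatorname{tr}\big[\big((1+\delta)c_TT\,G_*\otimes\Sigma^{-1}+J_*\big)^{-1}\big]=\frac{v(A_*)+o(1)}{(1+\delta)\,c\,T}.$$
On the ball, $v(A)\le v(A_*)/(1-\delta)$. Thus $\liminf\mathcal R_T\ge(1-\delta)/((1+\delta)c)$. Let $\delta\to0$. ∎

**Lemma 7** (cf. [10]). *Let $\xi,\eta$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $\Pi$ be a function of $(\xi,\eta)$ with at most $2^b$ values, whose level sets are products of measurable sets. Then, for every $M\in\mathbb R^{n\times n}$,*
$$\mathrm E\big[\big(\mathrm E[\xi^\top M\eta\mid\Pi]\big)^2\big]\le2b\,\|M\|^2 .$$

*Proof.* The square root of the left side is a seminorm in $M$, and the spectral unit ball is the convex hull of the orthogonal matrices. It therefore suffices to treat orthogonal $M$. Replacing $\eta$ by $M\eta$, we may take $M=I$.

Given $\Pi$, the vectors $\xi$ and $\eta$ are independent and have densities. Let $a,a'$ be their conditional means, and let $\Lambda,\Lambda'\succ0$ be their conditional covariances. Then $\mathrm E[\xi^\top\eta\mid\Pi]=a^\top a'$, and
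$$n=\mathrm E(\xi^\top\eta)^2=\mathrm E\operatorname{tr}\big[(\Lambda+aa^\top)(\Lambda'+a'a'^\top)\big]\ge\mathrm E(a^\top a')^2+\mathrm E\operatorname{tr}(\Lambda\Lambda').$$
The eigenvalues of $\Lambda\Lambda'$ are positive, and $x\ge1+\ln x$ for $x>0$. Hence $\operatorname{tr}(\Lambda\Lambda')\ge n+\ln\det\Lambda+\ln\det\Lambda'$, and so
$$\mathrm E(a^\top a')^2\le-\mathrm E[\ln\det\Lambda+\ln\det\Lambda'].$$
The Gaussian law maximizes differential entropy for a given covariance. The right side is therefore at most twice the mutual information between $\Pi$ and $(\xi,\eta)$. That information is at most $b\ln2\le b$. ∎

*Proof of Theorem 2.* Fix the seed, the matrix $A$, and a direction $\dot A\in\mathbb R^{d\times d}$. Put
$$g=\operatorname{tr}(\Sigma^{-1}\dot AG\dot A^\top)=\operatorname{vec}(\dot A)^\top(G\otimes\Sigma^{-1})\operatorname{vec}(\dot A).$$

**(I) The score.** Stack the vectors $\Sigma^{-1/2}w_t^k$, $0\le t<T$, into $v^k\in\mathbb R^{dT}$. The rows $V_p$ of $V=[v^1,\dots,v^m]$ are i.i.d. centered Gaussian with covariance $\Omega$. For the fixed $A$, trajectory $k$ is a function of $v^k$ alone.

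Let $D$ be the block matrix with $(t,u)$ block $\Sigma^{-1/2}\dot AA^{t-1-u}\Sigma^{1/2}$ for $u<t$, and zero blocks otherwise. It is strictly lower triangular, and $Dv^k$ stacks the vectors $\Sigma^{-1/2}\dot Ax_t^k$. We have
$$\|D\|_F^2\le Tg,\qquad \|D\|\le\frac{\|\Sigma^{-1/2}\dot A\|\,\|\Sigma^{1/2}\|}{1-\rho}\le\frac{\sqrt{\kappa g}}{1-\rho}.\tag{6}$$
The first bound uses $\mathrm E[x^k_tx_t^{k\top}]\preceq G$. The second follows by summing over block diagonals and using $G\succeq\Sigma$.

For a symmetric $m\times m$ matrix $M$, define
$$q(M)=\sum_{i,j}M_{ij}\,v^{i\top}Dv^j=\sum_{p>p'}D_{pp'}\,V_pMV_{p'}^\top .$$
The terms of the last sum are centered and pairwise orthogonal, so
$$\mathrm E\,q(M)^2=\|D\|_F^2\operatorname{tr}(M\Omega M\Omega).\tag{7}$$
The derivative of the log-likelihood of all the data in the direction $\dot A$ is
$$\sum_{t<T}\sum_{i,j}[\Omega^{-1}]_{ij}\,w_t^{i\top}\Sigma^{-1}\dot Ax_t^j=q(\Omega^{-1}).$$
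By (6) and (7), its variance is at most $mTg$. With Lemma 6, this proves the last statement of the theorem.

The score of the transcript is $\mathrm E[q(\Omega^{-1})\mid\Pi]$. By (2),
$$q(\Omega^{-1})=q(Q)+q(\Omega^{-1}N\Omega^{-1}).$$

**(II) The locally computable part.** Jensen's inequality, (6) and (7) give
$$\big\|\mathrm E[q(Q)\mid\Pi]\big\|_{L^2}\le\sqrt{s(\Omega)\,Tg}.\tag{8}$$

**(III) The remaining part.** Let $y^1,\dots,y^m$ be the columns of $V\Omega^{-1}$. Since $N$ is symmetric with zero diagonal,
$$q(\Omega^{-1}N\Omega^{-1})=\sum_{i<j}N_{ij}\,y^{i\top}(D+D^\top)y^j .$$
Put $\lambda=\lambda_{\min}(\Omega)$. On a larger probability space, write $V=Z+\sqrt\lambda\,\Xi$ with $Z$ and $\Xi$ independent. Here $\Xi=[\xi^1,\dots,\xi^m]$ has i.i.d. standard Gaussian entries, and $Z$ has i.i.d. centered Gaussian rows with covariance $\Omega-\lambda I$.

Given $V$, the rows of $\Xi$ are independent, and $\mathrm E[\Xi\mid V]=\sqrt\lambda\,V\Omega^{-1}$. The matrix $D+D^\top$ has zero diagonal, so only products of entries in different rows occur. Therefore
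$$\mathrm E[\xi^{i\top}(D+D^\top)\xi^j\mid V]=\lambda\,y^{i\top}(D+D^\top)y^j .$$
As $\Pi$ is a function of $V$, it follows that
$$\mathrm E[q(\Omega^{-1}N\Omega^{-1})\mid\Pi]=\frac1\lambda\sum_{i<j}N_{ij}\,\mathrm E[\xi^{i\top}(D+D^\top)\xi^j\mid\Pi].\tag{9}$$

Consider a pair with $N_{ij}\ne0$, so that $i\not\sim j$. Condition on $Z$ and on all $\xi^k$ with $k\ne i,j$. The vectors $\xi^i,\xi^j$ remain independent standard Gaussians, and the data of each observer depend on at most one of them. The event that $\Pi$ equals a given string is an intersection of events, each determined by the data of one observer. It is therefore a product set in $(\xi^i,\xi^j)$.

Apply Lemma 7 under this conditioning, and then remove the conditioning by Jensen's inequality. The conditional expectation for the pair $(i,j)$ in (9) has $L^2$ norm at most $2\sqrt{2b}\,\|D\|$. Summing over pairs and using (6),
$$\big\|\mathrm E[q(\Omega^{-1}N\Omega^{-1})\mid\Pi]\big\|_{L^2}\le\frac{\|N\|_1}{\lambda}\sqrt{2b}\,\|D\|\le K\sqrt{bg}.\tag{10}$$
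Adding (8) and (10) proves (5), since $\dot A$ was arbitrary. Lemma 6 gives the risk bound. ∎

### C. The Upper Bound

*Proof of Theorem 3.* The algorithm writes at most $mdT_0+2m^2d^2$ numbers of $O(\log(T/\epsilon))$ bits each. This gives the bit count.

In the rest of the proof, constants depend only on $m,d,\rho,\Sigma$. Fix a sufficiently small $\delta>0$, and take $T$ large in terms of $\delta$ and these parameters. The columns $\tilde x_t^k$ of $\tilde X_t=X_t\Omega^{-1/2}$ are independent trajectories, driven by the columns $\tilde w_t^k$ of $W_t\Omega^{-1/2}$. Their law does not depend on $\Omega$.

**(I) A likely event.** Let $\mathcal E$ be the event that every entry of $X_0,\dots,X_T$ has absolute value at most $T$, and that
$$\Big\|\frac1n\sum_{t<n}\tilde x_t^i\tilde x_t^{j\top}-\mathbb 1_{\{i=j\}}G\Big\|\le\delta\qquad\text{for all }i,j\text{ and }n\in\{T_0,T\}.\tag{11}$$
Each entry of the sum in (11) is a quadratic form $z^\top Mz$ in a standard Gaussian vector of dimension at most $2dn$. The map from standardized noise to a trajectory has norm at most $\|\Sigma\|^{1/2}/(1-\rho)$. Hence $\|M\|\le C$ and $\|M\|_F^2\le Cn$. The expectation of the average in (11) is within $C/n$ of $\mathbb 1_{\{i=j\}}G$.

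The Hanson–Wright inequality [16] states that
$$\Pr(|z^\top Mz-\operatorname{tr}M|>u)\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\ u/\|M\|\}\big).$$
The entries of $X_t$ are centered Gaussians with variance at most $\|G\|\le C$. A union bound gives
$$\Pr(\mathcal E^c)\le Ce^{-c\delta^2T_0}+CTe^{-cT^2}=o(1/T).$$
On $\mathcal E$ no clipping occurs, and rounding changes $\hat\Omega$ and each $\Gamma^{ij}_a$ by at most $CTh=C\epsilon/T^2$.

**(II) The weights.** Work on $\mathcal E$, and put $\mu=\operatorname{tr}G$ and
$$F=\mu^{-1}\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}.$$
Taking traces in (11) and using $\|\Omega^{-1}\|\le1/\epsilon$, we get $\|F-I\|\le C\delta$. In particular, $\hat\Omega\succ0$.

Let $\mathcal P$ be the orthogonal projection onto $\Omega^{1/2}\mathcal Q\,\Omega^{1/2}$, and set
$$R=\mathcal P(I)=\Omega^{1/2}Q\,\Omega^{1/2},\qquad\hat R=\mu\,\Omega^{1/2}\hat Q\,\Omega^{1/2}.$$
Equation (3) for $\hat\Omega$ is equivalent to $\mathcal P(F\hat RF)=\mathcal P(F)$. Since $\mathcal P(\hat R)=\hat R$,
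$$\hat R-R=\mathcal P(\hat R-F\hat RF)+\mathcal P(F-I).$$
Thus $\|\hat R-R\|_F\le C\delta(\|\hat R\|_F+1)$. As $\|R\|_F\le\sqrt m$ and $\delta$ is small, we conclude that
$$\|\hat R-R\|_F\le C\delta,\qquad\|\mu\hat Q\|\le C/\epsilon.\tag{12}$$

**(III) The error.** Write $s=s(\Omega)$, so that $\operatorname{tr}R=\|R\|_F^2=s\ge\iota\ge1$. Let $M^{ij}=T^{-1}\sum_{t<T}\tilde w_t^i\tilde x_t^{j\top}$. On $\mathcal E$, (11) and (12) give
$$\mu\hat\Gamma_0=\frac1T\sum_{t<T}\tilde X_t\hat R\tilde X_t^\top+O(T^{-2})=sG+O(\delta),$$
$$\mu(\hat\Gamma_1-A\hat\Gamma_0)=\sum_{i,j}\hat R_{ij}M^{ij}+O(T^{-2}).$$
Because $sG\succeq\Sigma$, the matrix $\hat\Gamma_0$ is invertible, and
$$\big\|\hat\Gamma_1\hat\Gamma_0^{-1}-A-U\big\|_F\le C\delta\sum_{i,j}\|M^{ij}\|_F+CT^{-2},\qquad U=\frac1s\sum_{i,j}R_{ij}M^{ij}G^{-1}.\tag{13}$$

The random matrices $\tilde w_t^i\tilde x_t^{j\top}G^{-1}$ are pairwise orthogonal in $L^2$ as $(t,i,j)$ varies. For different times, this holds because the later noise is centered and independent of the past. For equal times, it follows from the independence of the whitened systems. Each of these matrices has expected squared Frobenius norm at most $v(A)$. Therefore
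$$\mathrm E\|U\|_F^2\le\frac{\|R\|_F^2\,v(A)}{s^2\,T}=\frac{v(A)}{sT},$$
and in the same way $\mathrm E\|M^{ij}\|_F^2\le C/T$.

The projection in step 4 does not increase the error, and the squared error is at most $4d$ outside $\mathcal E$. Since $v(A)$ is bounded below by a positive constant, (13) yields
$$\mathcal R_T(\hat A,\Omega)\le\frac1s+C\delta+o(1),$$
uniformly in $\epsilon$ and $\Omega\succeq\epsilon I$. Letting $\delta\to0$ completes the proof. ∎
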